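# A Takens Theorem for Simulators: Identification from 2p+1 Prescribed Residual Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators are often calibrated by matching a few summaries of their residuals about a reference relation. This can leave a ridge of parameters unresolved, however many summaries are added. We show that one arbitrarily small, smooth, random perturbation of the relation removes the defect. Suppose that the simulator has $p$ parameters in a compact set, that its output law is Lipschitz in them in a weak metric, and that its predictor has no atoms. Fix in advance any nonredundant list of Gaussian-smoothed histogram bins, smoothed trimmed moments, or similar analytic summaries. Almost surely, $p+1$ of them separate a given parameter from all parameters with a different output law, and $2p+1$ do so for all parameters at once. The same counts hold for raw moments of any distinct degrees above $q$, provided the predictor law and the first $q$ conditional moments identify the simulator. For regular identifiable simulators, the conditioning is polynomial in the size of the perturbation with high probability. In the worst case neither count can be lowered, even by averaging arbitrary functions tailored to the simulator. In regression with additive noise, the true relation gives rank at most one, and we find the exact order at which raw moments about perturbed relations restore the missing directions.

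## 1 Introduction

When a likelihood is unavailable, simulation-based inference compares features of simulated and observed data (Cranmer et al., 2020). In astrophysics these features often come from scaling relations. One fits stellar mass against halo mass, for example, and asks whether a simulation reproduces the offset and scatter about the fit. Such comparisons are easy to interpret. They are consistent only if the chosen features determine the parameter, and this is usually assumed.

Farahi et al. (2026) showed that the mean residual may identify only a ridge of parameters. The paper introducing Vector Summary Pseudo Posteriors (VSPP, 2026) replaces the mean by a vector of residual summaries. It proves that exact match sets are nested as summaries are added, and that a constant Jacobian rank determines their local dimension. It does not say when a new summary helps, how many are needed, or whether distant matches disappear. No answer can hold for every relation. In the three-parameter example of that paper, a whole curve of parameters gives the same residual distribution.

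We answer these questions for almost every relation. The analyst keeps the summaries and changes the relation by a small random function. For broad classes of simulators and summaries, identification then follows from the *number* of summaries alone. The model for this result is the theorem of Takens (1981), in which $2p+1$ delayed copies of one generic observable reconstruct a $p$-dimensional state. Here prescribed functions of one residual take the place of the delays. We make three contributions:

1. **Methodology.** Section 3 defines the perturbation. Its law depends on neither the simulator nor the summaries, and the VSPP weighting step is unchanged.

2. **Theoretical guarantees.** Section 4 treats Lipschitz simulators with an atomless predictor, and two classes of summaries: bounded analytic functions and raw moments. With $K$ summaries, the spurious matches almost surely have dimension at most $p-K$. They disappear at $K=p+1$ for a given target and at $K=2p+1$ for all targets in the model. Both thresholds are optimal. Under further regularity we bound the conditioning and obtain recovery guarantees for finite simulation banks.

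3. **Application to regression simulators.** Section 5 shows that, under additive noise, the true regression function is a singular choice of relation. It also compares adding moments with adding perturbed relations.

## 2 Related work

**Identification from summaries.** Consistency theory for the method of moments, indirect inference, and approximate Bayesian computation assumes global identification (Hansen, 1982; Gouriéroux et al., 1993; Frazier et al., 2018). Finitely many moment conditions can violate this assumption even in an identified model (Domínguez and Lobato, 2004). One response is to learn the summaries (Fearnhead and Prangle, 2012). For moment-determinate families whose moments are polynomial in the parameter, Belkin and Sinha (2010) prove that some finite number of moments suffices, without an explicit count.

**Generic experiments and random features.** This is the closest line of work. Sontag (2002) showed that $2p+1$ generic experiments identify an analytic system, and that this number is sharp. Amir et al. (2023) proved a general finite witness theorem for analytic and subanalytic families. Shalizi (2021) proposed matching $2p+1$ random features. Wieck-Sosa and Shalizi (2026a,b) proved identification and posterior consistency for random Fourier features, including for dependent data.

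In these results each coordinate has its own generic parameter, so the coordinates can be varied one at a time. In ours, the summary functions are prescribed and all act on the same residual. We need no analytic dependence on the parameter. We also give a tail bound for the conditioning, and lower bounds against all averaged summaries.

**Embedding theorems and smoothed analysis.** Our covering argument follows Sauer et al. (1991). The gap between $p+1$ and $2p+1$ also appears in the probabilistic Takens theorem of Barański et al. (2020). Bounding a condition number after a small random perturbation is the program of Spielman and Teng (2004). Our main estimate uses the classical fact that convolving many measures with some Fourier decay gives a bounded density; see Glazer and Hendel (2019) for an algebraic version. The new step is to find such a convolution inside a single residual, using disjoint regions of the predictor space.

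## 3 Methodology

**Reference relation and residual summaries.** At $\theta\in\Theta\subset\mathbb R^p$ the simulator returns $(X,Y)\in\mathbb R^D\times\mathbb R$ with law $P_\theta$. The reference data have law $P^*$. For a relation $f_{\rm ref}$ and summaries $g=(g_1,\dots,g_K)^\top$, put

$$
s(\theta)=\mathbb E_{P_\theta}\,g\{Y-f_{\rm ref}(X)\},\qquad
t=\mathbb E_{P^*}\,g\{Y-f_{\rm ref}(X)\},\qquad d(\theta)=s(\theta)-t .
$$

For a positive definite matrix $\Lambda$, the best matching set $\Theta^\dagger$ consists of the minimizers of $d(\theta)^\top\Lambda d(\theta)$.

**The perturbation.** Fix a smooth, nonzero $v:\mathbb R^D\to[0,1]$ supported in the unit ball. Let $v_1,v_2,\dots$ enumerate the bumps $v((x-x_0)/\rho)$ with rational center $x_0$ and rational radius $\rho>0$. Choose $c_j>0$ so that $\sum_jc_j(1+\|\nabla v_j\|_\infty)\le1$ and $\sum_j c_j\|v_j\|_{C^k}<\infty$ for every $k$. Define

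$$
W=\sum_{j\ge1}c_ja_jv_j,\qquad a_j\ \text{independent and uniform on }[-1,1].
$$

Then $W$ is smooth, with $|W|\le1$ and $|\nabla W|\le1$. Given a Lipschitz baseline $f_0$ and $\delta\in(0,1]$, we use

$$
f_{\rm ref}=f_0+\delta W .
$$

**Algorithm 1 (VSPP with a perturbed relation).**

1. Choose $f_0$, $g$, $\delta$, $\Lambda$, and a temperature $h$. Draw $W$ once, independently of the data.
2. Compute $\hat t$ by averaging $g\{Y-f_{\rm ref}(X)\}$ over the reference catalog.
3. For each candidate $\theta_1,\dots,\theta_N$, compute the same average $\hat s_j$ over $M$ independent simulator outputs.
4. Weight $\theta_j$ in proportion to $\exp\{-(\hat s_j-\hat t)^\top\Lambda(\hat s_j-\hat t)/(2h^2)\}$.

The data and the simulations use the same relation, so the true parameter of a correctly specified simulator remains an exact population match.

## 4 Theoretical guarantees

We treat identification first, then misspecification, stability, and optimality. Appendix A contains the proofs.

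### 4.1 Population target and assumptions

**Assumption A (Summaries).** One of the following holds.

- **(A1)** The real functions $1,g_1,\dots,g_K$ are linearly independent. Each $g_k$ extends to a bounded holomorphic function on a strip around $\mathbb R$, and $|g_k'(r)|\le Ce^{-c|r|}$ on $\mathbb R$ for some $c,C>0$.
- **(A2)** $g_k(r)=r^{n_k}$ for integers $0\le q<n_1<\dots<n_K$.

Case (A1) includes $r^ke^{-r^2}$ and $\tanh(r-b_k)$ with distinct $b_k$. It also includes Gaussian smoothings of any bounded functions that are constant near $+\infty$ and near $-\infty$, and linearly independent modulo constants and null functions. Thus histogram counts, distribution function values, and trimmed or winsorized moments qualify once independent Gaussian noise of any positive variance is added to the residuals.

Let $V(x,y)=1$ under (A1) and $V(x,y)=(1+|x|+|y|)^{n_K}$ under (A2). For a signed measure $\mu$ on $\mathbb R^D\times\mathbb R$, define

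$$
\|\mu\|_{\rm TV}=\int V\,d|\mu|,\qquad \|\mu\|_{\rm L}=\sup_\varphi\Big|\int\varphi\,d\mu\Big| .
$$

The supremum is over functions $\varphi$ whose absolute value and local Lipschitz constant are at most $V$ at every point. In particular $\|\mu\|_{\rm L}\le\|\mu\|_{\rm TV}$.

We write $\mu\equiv0$ to mean $\mu=0$ under (A1). Under (A2) it means that the measures

$$
\mu_i(A)=\int 1_A(x)\,y^i\,\mu(dx,dy),\qquad i=0,\dots,q,
$$

all vanish. We write $P\equiv Q$ if $P-Q\equiv0$. For example, under (A2) with $q=2$, this says that $P$ and $Q$ have the same predictor law, conditional mean, and conditional variance.

**Assumption B (Simulator).** The set $\Theta$ is compact, and $X$ has no atoms under any $P_\theta$. Moreover $\sup_\theta\|P_\theta\|_{\rm TV}<\infty$ and $\|P_\theta-P_{\theta'}\|_{\rm L}\le C|\theta-\theta'|$.

No densities are required. Under (A1), the Lipschitz condition holds for every simulator $G(\theta,U)$ with random seed $U$ and $\mathbb E|G(\theta,U)-G(\theta',U)|\le C|\theta-\theta'|$. The next assumption is used for stability.

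**Assumption C (Regularity).** The set $\Theta$ is convex with nonempty interior. On a neighborhood of $\Theta$, the map $\theta\mapsto P_\theta$ is differentiable in $\|\cdot\|_{\rm TV}$ with Lipschitz derivative. On $\Theta$, we have $P_\theta\not\equiv P_{\theta'}$ for $\theta\ne\theta'$, and $DP_\theta[e]\not\equiv0$ for $e\ne0$.

### 4.2 Main results

Throughout, "almost surely" refers to $W$. The exceptional event may depend on the simulator, the summaries, $f_0$, $\delta$, and $P^*$.

**Theorem 1 (Identification by counting).** *Suppose Assumptions A–B hold. Let $P^*$ be any law with atomless predictor and $\|P^*\|_{\rm TV}<\infty$. Fix a Lipschitz $f_0$ and $\delta\in(0,1]$. Almost surely:*

*(a) If $K\le p$, the set $\{\theta:d(\theta)=0,\ P_\theta\not\equiv P^*\}$ has Hausdorff dimension at most $p-K$.*

*(b) If $K\ge p+1$, this set is empty.*

*(c) If $K\ge2p+1$, then for all $\theta,\theta'\in\Theta$,*

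$$
s(\theta)=s(\theta')\quad\Longrightarrow\quad P_\theta\equiv P_{\theta'} .
$$

There is no rank hypothesis, and the conclusions are global. Part (b) also detects misspecification: if $P_\theta\not\equiv P^*$ for all $\theta$, the minimum loss is almost surely positive.

The case $Y=0$, $q=0$ concerns the classical method of moments. For any family of laws of $X$ satisfying Assumption B, the first $2p+1$ moments of the scalar $f_0(X)+\delta W(X)$ almost surely determine the law within the family.

With more summaries, the best matching set is typically a point even when no exact match exists.

**Corollary 2 (Point identification under misspecification).** *In the setting of Theorem 1, let $K\ge4p+1$. Suppose that $P_\theta\not\equiv P_{\theta'}$ and $P^*\not\equiv(P_\theta+P_{\theta'})/2$ whenever $\theta\ne\theta'$. Then, almost surely, $\Theta^\dagger$ is a single point for Lebesgue almost every positive diagonal $\Lambda$.*

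Some condition on midpoints is needed. If $P^*=(P_\theta+P_{\theta'})/2$, these two parameters have equal loss for every relation, summary list, and weighting matrix.

For stability we allow each held-out parameter $\theta^*$ to supply its own baseline $f_{\theta^*}$. Let $d(\theta;\theta^*)$ be the mismatch for $P^*=P_{\theta^*}$ and $f_{\rm ref}=f_{\theta^*}+\delta W$. Define

$$
\kappa(\theta^*)=\inf_{\theta\ne\theta^*}\frac{|d(\theta;\theta^*)|}{|\theta-\theta^*|},\qquad \kappa=\inf_{\theta^*\in\Theta}\kappa(\theta^*).
$$

**Theorem 3 (Polynomial conditioning).** *Suppose Assumptions A–C hold and $(\theta,x)\mapsto f_\theta(x)$ is Lipschitz. There are a constant $C$ and an integer $m$ such that, for all $\delta,\varepsilon\in(0,1]$ and $\theta^*\in\Theta$,*

$$
\mathbb P\{\kappa(\theta^*)\le\varepsilon\}\le C\delta^{-mK}\varepsilon^{K-p},\qquad
\mathbb P\{\kappa\le\varepsilon\}\le C\delta^{-mK}\varepsilon^{K-2p}.
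$$

*The constants depend on the simulator, the summaries, the baselines, and the law of $W$. Under (A2) one may take $m=n_K$.*

For a fixed baseline and $K\ge2p+1$, the map $s$ is therefore almost surely a bi-Lipschitz embedding. With raw moments of degrees $q+1,\dots,q+4p$, we get $\kappa\ge c_\alpha\delta^{2q+8p}$ with probability at least $1-\alpha$. Theorem 6 shows that the exponent must grow linearly with $p$.

**Corollary 4 (Recovery in a finite bank).** *In the setting of Theorem 3, assume (A1), take $\Lambda=I$, and condition on a draw of $W$ with $\kappa(\theta^*)>0$. Run Algorithm 1 with baseline $f_{\theta^*}$ and a reference catalog of $M_0$ independent draws from $P_{\theta^*}$. Let $r_0$ be the distance from $\theta^*$ to a fixed bank of $N$ candidates, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, the weights put mass at least $1-\alpha$ within distance*

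$$
\frac{C}{\kappa(\theta^*)}\Big[r_0+\big\{h+\min(M,M_0)^{-1/2}\big\}\sqrt{\log(2N/\alpha)}\Big]
$$

*of $\theta^*$. The constant $C$ depends only on the simulator, the summaries, and the baselines.*

One might expect summaries designed for the simulator, and allowed to use all of $(X,Y)$, to need fewer coordinates. In the worst case they do not.

**Theorem 5 (Optimality of the counts).** *For every $p\ge1$ and $q\ge0$ there are two simulators with $D=1$ that satisfy Assumptions B–C, under both (A1) and (A2), and have the following properties.*

*(a) In the first, $\theta\mapsto\mathbb E_\theta G(X,Y)$ fails to be injective for every integrable $G:\mathbb R^2\to\mathbb R^{2p}$.*

*(b) In the second, there is a nonempty open set of $\theta^*$ such that, for every integrable $G:\mathbb R^2\to\mathbb R^p$, some $\theta\ne\theta^*$ has $\mathbb E_\theta G=\mathbb E_{\theta^*}G$.*

*In both, the residual moments of degree at most $q$ about any Lipschitz relation are constant in $\theta$.*

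The last sentence explains why (A2) counts only degrees above $q$.

## 5 Case studies

### 5.1 Two synthetic benchmarks

The three-parameter example of VSPP (2026) is $Y=a+bX+\sigma Z$, with $X\sim N(1,1)$, independent standard normal $Z$, and true value $(1,2,0.5)$. The residual about the true line is Gaussian. Its law is constant on the curve

$$
a+b=3,\qquad (b-2)^2+\sigma^2=0.25,
$$

so no summary can shorten this curve. After the perturbation, Theorem 1(b) shows that any four summaries satisfying (A1) almost surely leave only the true point, on any compact parameter set with $\sigma>0$.

In the nonlinear benchmark of Farahi et al. (2026), $\log X\sim N(\theta_1/5,0.5^2)$ and $Y\mid X\sim N(\theta_1\log X+\theta_0X,1)$. The predictor law determines $\theta_1$, and the conditional mean then determines $\theta_0$, also to first order. Assumptions B–C hold on any parameter rectangle, with $q=1$. Hence five smoothed bins, or the raw moments of degrees two to six, almost surely give a bi-Lipschitz embedding.

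### 5.2 Regression with additive noise

Let $Y=f_\theta(X)+Z$, where $X$ and $Z$ are independent, have all moments, and have laws that do not depend on $\theta$. Suppose $f_\theta(x)$ is differentiable at $\theta^*$ with gradient $H(x)$. Suppose also that $|f_\theta(x)-f_{\theta^*}(x)|\le|\theta-\theta^*|B(x)$, where $B(X)$ has all moments.

Draw independent copies $W_1,\dots,W_L$ of $W$. Stack the summaries about the $L$ relations $f_{\theta^*}+\delta W_l$, and let $J_\delta$ be their Jacobian at $\theta^*$. Write $\sigma_{\min}(J)=\min_{|e|=1}|Je|$.

**Theorem 6 (Moments versus relations).** *Let $p\ge2$ and $k=\lceil(p-1)/L\rceil$.*

*(a) For any list of summaries satisfying Assumption A, however long, $\operatorname{rank}J_0\le1$ and $\sigma_{\min}(J_\delta)\le C\delta^k$.*

*(b) Suppose $X$ has no atoms, $\mathbb EH(X)\ne0$, and $\mathbb E[H(X)H(X)^\top]$ is nonsingular. For the first $k+1$ raw moments, almost surely there is $c>0$ with $\sigma_{\min}(J_\delta)\ge c\delta^k$ for all $\delta\in(0,1]$.*

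*(c) If $L=1$ and $Z$ is Gaussian with positive variance, the Fisher information of the entire residual law at $\theta^*$ has smallest eigenvalue $O(\delta^{2p-2})$.*

So one perturbed relation restores full rank, but its weakest direction has size $\delta^{p-1}$. Further moments cannot improve this order, whereas further relations can.

## 6 Discussion

Under Assumptions A–B, with at least $p+1$ summaries, a match between distinguishable laws depends on the particular reference relation, and almost every perturbation removes it. Interpretable summaries chosen in advance then attain the best possible worst-case counts.

These results have limits. The target must be recomputed about the perturbed relation, which requires the reference catalog rather than a published offset and scatter. The predictor must be atomless, and parameters that do not affect the law of $(X,Y)$ remain unidentified. The constants come from compactness and are not explicit. Identification can also be weak, as Theorem 6 shows, and we claim neither efficiency nor calibrated coverage.

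A natural next step is to choose $\delta$, or to select among several draws of $W$, by estimating $\kappa$ from the simulation bank.

# Appendix

## A Proofs of the results in Sections 4 and 5

Call a signed measure $\mu$ *visible* if $\|\mu\|_{\rm TV}<\infty$, $\mu\not\equiv0$, and $|\mu|(\{x\}\times\mathbb R)=0$ for every $x$.

For Lipschitz $f$, let $\mu^f$ be the image of $\mu$ under $(x,y)\mapsto(x,y-f(x))$. This operation preserves visibility. Under (A2), the binomial theorem shows that it leaves the first nonzero $\mu_i$ unchanged. The chain rule and the mean value inequality give

$$
\|\mu^f\|_{\rm TV}\le C\|\mu\|_{\rm TV},\qquad
\|\mu^f-\nu^{\tilde f}\|_{\rm L}\le C\|\mu-\nu\|_{\rm L}+C\|f-\tilde f\|_\infty\|\nu\|_{\rm TV}. \tag{1}
$$

Here $C$ depends only on $V$ and on bounds for $|f(0)|$, $|\tilde f(0)|$, and the two Lipschitz constants.

Let $\mathcal W=\{\sum_jc_ja_jv_j:|a_j|\le1\}$. This set is compact in the supremum norm and contains $\delta W$. For $w\in\mathcal W$ put

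$$
S(\mu,w)=\int g\{y-w(x)\}\,\mu(dx,dy).
$$

For each $m\ge0$ we have $|g^{(m)}\{y-w(x)\}|\le C_mV(x,y)$ uniformly on $\mathcal W$. Under (A1) this follows from Cauchy's estimates. Since $|\nabla w|\le1$,

$$
|S(\mu,w)|\le C\|\mu\|_{\rm L},\qquad w\in\mathcal W. \tag{2}
$$

### A.1 A uniform density bound

**Lemma 7.** *Suppose Assumption A holds. Let $\mathcal S$ be a set of visible measures that is compact in $\|\cdot\|_{\rm L}$ and bounded in $\|\cdot\|_{\rm TV}$. There are $C$ and $m_*$ such that, for all $\mu\in\mathcal S$ and $\delta\in(0,1]$, the random vector $S(\mu,\delta W)$ has a density on $\mathbb R^K$ bounded by $C\delta^{-m_*K}$. Under (A2), $m_*\le n_K$.*

*Proof.* We show that every linear projection of $S(\mu,\delta W)$ contains many conditionally independent terms, each with a decaying characteristic function.

**Step 1: a nonzero derivative.** Fix $\mu\in\mathcal S$, $w\in\mathcal W$, and a unit vector $\xi\in\mathbb R^K$. Define finite signed measures on $\mathbb R^D$ by

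$$
\tau_m(A)=\int1_A(x)\,\xi^\top g^{(m)}\{y-w(x)\}\,\mu(dx,dy),\qquad m\ge1 .
$$

We claim that some $\tau_m$ is nonzero.

Under (A1), suppose they all vanish. Fix a Borel set $A$, and put $\nu(\cdot)=\mu^w(A\times\cdot)$ and $\psi=\xi^\top g'$. The function $u\mapsto\int\psi(r+u)\,\nu(dr)$ is holomorphic on a strip, and all its derivatives vanish at zero. It therefore vanishes identically. Taking Fourier transforms gives $\hat\psi(\omega)\hat\nu(-\omega)=0$ for all real $\omega$.

Linear independence gives $\psi\ne0$, and exponential decay makes $\hat\psi$ real analytic. Its zeros are thus isolated. Since $\hat\nu$ is continuous, $\nu=0$. As $A$ was arbitrary, $\mu^w=0$, which contradicts visibility.

Under (A2), let $i\le q$ be the least index with $\mu_i\ne0$. Let $n$ be the degree of the polynomial $\xi^\top g$, and take $m=n-i$. Then $1\le m\le n_K$. As a polynomial in $y$, the function $\xi^\top g^{(m)}\{y-w(x)\}$ has degree $i$ and a nonzero constant leading coefficient. Its other coefficients are bounded functions of $x$, and they contribute nothing because $\mu_0=\dots=\mu_{i-1}=0$. Hence $\tau_m$ is a nonzero multiple of $\mu_i$.

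**Step 2: many disjoint bumps.** Fix $m$ with $\tau_m\ne0$. This measure has no atoms, so its support is infinite. Choose $m(K+1)$ disjoint open balls centered at points of the support.

Each ball $U$ contains the support of a bump $v_j$ with $\int v_j^m\,d\tau_m\ne0$. Otherwise, continuity would give

$$
\int v\{(x-x_0)/\rho\}^m\,\tau_m(dx)=0
$$

whenever the closed ball with center $x_0$ and radius $\rho$ lies in $U$. After normalization these kernels form an approximate identity. Letting $\rho\downarrow0$ would show that $\tau_m$ vanishes on $U$, a contradiction.

Call an order $m$, together with $m(K+1)$ disjointly supported bumps, a *system*. We have found a system whose bumps all satisfy

$$
I_{m,j}(\mu,w,\xi):=\int v_j(x)^m\,\xi^\top g^{(m)}\{y-w(x)\}\,\mu(dx,dy)\ne0 .
$$

**Step 3: uniformity.** Each $I_{m,j}$ is continuous on the compact metric space $\mathcal S\times\mathcal W\times S^{K-1}$. Indeed, it is Lipschitz in $\mu$ as in (2), and Lipschitz in $(w,\xi)$ because $\|\mu\|_{\rm TV}$ is bounded. So every point has a neighborhood on which the integrals of one system are bounded away from zero.

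Take a finite subcover and a Lebesgue number. We obtain finitely many systems and constants $c,\eta>0$ with the following property. For every $\mu\in\mathcal S$, every unit $\xi$, and every subset of $\mathcal W$ of diameter at most $\eta$, one system satisfies $|I_{m,j}(\mu,w,\xi)|\ge c$ for all its bumps and all $w$ in that subset. Let $m_*$ be the largest order among these systems.

Since $\sum_jc_j<\infty$, subdividing finitely many coordinates partitions the cube $[-1,1]^{\mathbb N}$ into finitely many product boxes, on each of which $W$ varies by at most $\eta$. Conditional on a box, the $a_j$ are independent and uniform on intervals whose lengths are bounded below. It suffices to prove the density bound conditional on each box.

**Step 4: Fourier decay.** Fix a box, $\mu$, $\delta$, a unit $\xi$, and $\lambda>0$. The values of $\delta W$ on the box form a set of diameter at most $\eta$, so Step 3 supplies a system. Condition also on all coefficients outside this system. Its bumps have disjoint supports, and therefore

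$$
\xi^\top S(\mu,\delta W)=\text{constant}+\sum_{j\ \text{in the system}}\phi_j(a_j),
$$

where $\phi_j$ is the part of the integral over $\operatorname{supp}v_j\times\mathbb R$. Differentiating under the integral gives

$$
|\phi_j^{(m)}|=(\delta c_j)^m\,|I_{m,j}(\mu,\delta W,\xi)|\ge c'\delta^m,\qquad |\phi_j''|\le C\delta^2
$$

throughout the range of $a_j$.

Van der Corput's lemma states that if $m\ge2$ and a smooth real function satisfies $|\phi^{(m)}|\ge1$ on an interval, then $|\int e^{i\lambda\phi}|\le C_m\lambda^{-1/m}$ on that interval (Stein, 1993, Chapter VIII, §1.2). Hence

$$
\big|\mathbb Ee^{i\lambda\phi_j(a_j)}\big|\le C(\lambda\delta^m)^{-1/m}.
$$

The same bound holds for $m=1$, because integration by parts bounds the integral by $\lambda^{-1}\{2/\min|\phi_j'|+\int|\phi_j''|/|\phi_j'|^2\}$.

Multiply the $m(K+1)$ bounds and average over the remaining coefficients. Since $\delta\le1$ and $m\le m_*$,

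$$
\Big|\mathbb E\big[e^{i\lambda\xi^\top S(\mu,\delta W)}\mid\text{box}\big]\Big|\le C\min\big\{1,(\lambda\delta^{m_*})^{-K-1}\big\}.
$$

The constant is uniform because there are finitely many systems and boxes. The integral of the right side over $\lambda\xi\in\mathbb R^K$ is at most $C\delta^{-m_*K}$. Fourier inversion proves the lemma. ∎

**Lemma 8.** *Let $\mathcal S$ and $m_*$ be as in Lemma 7. Let $T$ be a compact metric space that can be covered by $C_0\varepsilon^{-n}$ balls of radius $\varepsilon$ for each $\varepsilon\in(0,1]$. Let $z\mapsto\mu_z\in\mathcal S$ be Lipschitz on $T$ in $\|\cdot\|_{\rm L}$. Then*

$$
\mathbb P\Big\{\min_{z\in T}|S(\mu_z,\delta W)|\le\varepsilon\Big\}\le C\delta^{-m_*K}\varepsilon^{K-n}, \tag{3}
$$

*where $C$ depends on $T$ and the map only through $C_0$ and the Lipschitz constant. Almost surely, the set $\{z:S(\mu_z,\delta W)=0\}$ is empty if $K>n$, and has Hausdorff dimension at most $n-K$ otherwise.*

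*Proof.* Fix such a cover, and let $N_\varepsilon$ count the balls that contain a point with $|S(\mu_z,\delta W)|\le\varepsilon$. By (2), the center of any such ball has $|S|\le C\varepsilon$. Lemma 7 gives

$$
\mathbb EN_\varepsilon\le C\varepsilon^{-n}\,\delta^{-m_*K}\varepsilon^K .
$$

This proves (3), and letting $\varepsilon\downarrow0$ proves emptiness when $K>n$. If $K\le n$, Fatou's lemma along $\varepsilon=2^{-i}$ gives $\liminf\varepsilon^{n-K}N_\varepsilon<\infty$ almost surely. The zero set then has finite $(n-K)$-dimensional Hausdorff measure. ∎

### A.2 Proof of Theorem 1

The condition $\mu\not\equiv0$ is open in $\|\cdot\|_{\rm L}$, because a single test function witnesses it. Under (A2), this function can be taken to be $\chi(x)y^i$ with $\chi$ Lipschitz and compactly supported. Hence $\{\theta:P_\theta\not\equiv P^*\}$ is relatively open in $\Theta$, and is a countable union of compact sets $T$.

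On each $T$, the measures $\mu_\theta=(P_\theta-P^*)^{f_0}$ are visible. By (1) they are bounded in $\|\cdot\|_{\rm TV}$ and Lipschitz in $\|\cdot\|_{\rm L}$, so their range is a set $\mathcal S$ as in Lemma 7. Since $d(\theta)=S(\mu_\theta,\delta W)$, Lemma 8 with $n=p$ and a countable union prove (a) and (b).

For (c), apply the same argument with $n=2p$ to $(P_\theta-P_{\theta'})^{f_0}$ on the set $\{(\theta,\theta'):P_\theta\not\equiv P_{\theta'}\}$. ∎

### A.3 Proof of Corollary 2

Every sublist of $2p+1$ summaries satisfies Assumption A, and the two lemmas hold for it with the weight $V$ of the full list. Apply Lemma 8 with $n=2p$, on compact subsets of $\{\theta\ne\theta'\}$, to the two visible families

$$
(P_\theta-P_{\theta'})^{f_0},\qquad (P_\theta+P_{\theta'}-2P^*)^{f_0}.
$$

There are finitely many sublists. Almost surely, therefore, each of $d(\theta)-d(\theta')$ and $d(\theta)+d(\theta')$ has at most $2p$ zero coordinates whenever $\theta\ne\theta'$. Fix such a $W$.

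We finish with a standard envelope argument; see Cox (2020) for general results of this kind. The function $\lambda\mapsto\min_\theta\sum_k\lambda_kd_k(\theta)^2$ is concave on $(0,\infty)^K$, so it is differentiable almost everywhere. Each minimizer $\theta$ gives a supergradient $(d_k(\theta)^2)_k$. At a point of differentiability, any two minimizers thus satisfy $d_k(\theta)=\pm d_k(\theta')$ for all $k$. Since $K\ge4p+1$, one sign occurs at least $2p+1$ times. This forces $\theta=\theta'$. ∎

### A.4 Proof of Theorem 3

Let

$$
T=\{(\theta^*,e,u):\theta^*\in\Theta,\ |e|=1,\ u\ge0,\ \theta^*+ue\in\Theta\}.
$$

This is a compact subset of $\Theta\times S^{p-1}\times[0,\operatorname{diam}\Theta]$, so its covering numbers are $O(\varepsilon^{-2p})$. Its slices at fixed $\theta^*$ have covering numbers $O(\varepsilon^{-p})$, uniformly in $\theta^*$. For $z=(\theta^*,e,u)\in T$ define

$$
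\nu_z=\int_0^1DP_{\theta^*+bue}[e]\,db,\qquad \mu_z=(\nu_z)^{f_{\theta^*}} .
$$

Then $\nu_z=(P_{\theta^*+ue}-P_{\theta^*})/u$ for $u>0$, and $\nu_z=DP_{\theta^*}[e]$ for $u=0$. In both cases $\nu_z\not\equiv0$, by Assumption C.

The property $|\nu|(\{x\}\times\mathbb R)=0$ is preserved by total variation limits. It passes from difference quotients to derivatives at interior points, and then to boundary points by continuity. So every $\mu_z$ is visible.

The map $z\mapsto\nu_z$ is bounded and Lipschitz in $\|\cdot\|_{\rm TV}$. By (1), $z\mapsto\mu_z$ is bounded in $\|\cdot\|_{\rm TV}$ and Lipschitz in $\|\cdot\|_{\rm L}$. For $u>0$,

$$
S(\mu_z,\delta W)=d(\theta^*+ue;\theta^*)/u .
$$

Take $\mathcal S=\{\mu_z:z\in T\}$. Applying (3) to each slice gives the first bound, and applying it to $T$ gives the second. ∎

### A.5 Proof of Corollary 4

Write $\hat d_j=\hat s_j-\hat t$. The summaries are bounded, so Hoeffding's inequality and a union bound give, with probability at least $1-\alpha$,

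$$
\max_j|\hat d_j-d(\theta_j;\theta^*)|\le\eta:=C\sqrt{\log(2N/\alpha)/\min(M,M_0)} .
$$

Work on this event. By (1), (2), and Assumption B, the candidate nearest to $\theta^*$ has $|\hat d_j|\le C_1r_0+\eta$. Any candidate with

$$
\kappa(\theta^*)\,|\theta_j-\theta^*|>C_1r_0+2\eta+h\sqrt{2\log(N/\alpha)}
$$

has $|\hat d_j|^2\ge(C_1r_0+\eta)^2+2h^2\log(N/\alpha)$. Its weight is at most $\alpha/N$ times that of the nearest candidate. Summing over these candidates proves the claim. ∎

### A.6 Proof of Theorem 5

Let $\Theta$ be the closed unit ball of $\mathbb R^p$, and let $\psi$ be a smooth embedding of a neighborhood of $\Theta$ into $\mathbb R^n$. Let $\ell_q$ be the Legendre polynomial of degree $q$. On $[0,1]\times[-1,1]$, give $P_\theta$ the density

$$
\frac12\Big\{1+c\,\ell_q(y)\sum_{i=1}^n\psi_i(\theta)\cos(2\pi ix)\Big\},
$$

where $c>0$ is small enough that the density is at least $1/4$.

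The cosines are linearly independent and $\int y^q\ell_q(y)\,dy\ne0$. Thus Assumptions B–C hold in both cases. Residual moments of degree below $q$ are constant in $\theta$ because $\ell_q$ is orthogonal to polynomials of lower degree. The moment of degree $q$ is constant because, in addition, the cosines integrate to zero.

For any integrable $G$ with $n-1$ coordinates, $\mathbb E_\theta G$ is an affine function of $\psi(\theta)$. Its linear part annihilates some nonzero $\zeta\in\mathbb R^n$. It therefore suffices to construct embeddings with a suitable secant parallel to every $\zeta$.

**Part (a).** Take $n=2p+1$, and choose $2n$ disjoint closed cubes in the interior of $\Theta$. Assign two cubes to each $i\le n$, and parametrize them affinely by $a,b\in[-2,2]^p$. Order the coordinates of $\mathbb R^n$ so that coordinate $i$ comes last, and prescribe the values $(a,0,1)$ and $(0,-b,0)$ on these two cubes. Extend all these values to a smooth map on a larger closed ball.

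Whitney's theorem states that a smooth map from a compact $p$-manifold with boundary into $\mathbb R^{2p+1}$ is a uniform limit of embeddings (Lee, 2013, Corollary 6.17). Choose an embedding $\psi$ within $1/10$ of our map.

Given $\zeta$, let $i$ index a coordinate of largest absolute value. Rescale so that $\zeta=(u,1)$ with $|u|_\infty\le1$. The secants joining the two cubes assigned to $i$ have the form

$$
\big((a,b)+E(a,b),\ 1+E_0(a,b)\big),
$$

where $E$ and $E_0$ are continuous and $|E|_\infty,|E_0|\le1/5$. The map $(a,b)\mapsto(1+E_0)u-E$ sends $[-2,2]^{2p}$ into itself. By Brouwer's theorem it has a fixed point, and there the secant equals $(1+E_0)\zeta$.

**Part (b).** Take $n=p+1$. Let $\sigma:\mathbb R^p\to S^p$ be an inverse stereographic projection, scaled so that $\sigma(\Theta)=\{\omega\in S^p:\omega_n\le0.9\}$. Let $\rho$ be smooth and positive, equal to $1$ on $(-\infty,0.5]$ and to $0.1$ on $[0.8,\infty)$. Then $\psi=\rho(\sigma_n)\sigma$ is an embedding.

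If $0.8<\sigma_n(\theta^*)<0.9$, then $|\psi(\theta^*)|=0.1$. The line through $\psi(\theta^*)$ in direction $\zeta$ meets the unit sphere at two points whose midpoint has norm at most $0.1$. One of them has last coordinate at most $0.1$. That point equals $\psi(\theta)$ for some $\theta\ne\theta^*$. ∎

### A.7 Proof of Theorem 6

Write $h_e=e^\top H(X)$ and $\gamma(u)=\mathbb Eg'(Z-u)$. By independence and dominated convergence, block $l$ of $J_\delta e$ equals

$$
\mathbb E\big[\gamma\{\delta W_l(X)\}\,h_e\big]. \tag{4}
$$

**Part (a).** At $\delta=0$, every block is $\gamma(0)\mathbb Eh_e$, so the rank is at most one. Now consider the linear conditions

$$
\mathbb Eh_e=0,\qquad \mathbb E[W_l(X)^jh_e]=0\quad(1\le l\le L,\ 1\le j\le k-1).
$$

There are $1+L(k-1)\le p-1$ of them, so some unit vector $e$ satisfies them all. Expanding $\gamma$ in (4) through order $k-1$ gives $|J_\delta e|\le C\delta^k$.

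**Part (b).** For the first $k+1$ raw moments, the entries of (4) are $(j+1)\mathbb E[\{Z-\delta W_l(X)\}^jh_e]$, for $0\le j\le k$. They are the image of the vector $(\delta^j\mathbb E[W_l(X)^jh_e])_{0\le j\le k}$ under an invertible triangular matrix that does not depend on $\delta$. Hence

$$
|J_\delta e|\ge c\,\delta^k\Big(|\mathbb Eh_e|+\sum_{l=1}^L\sum_{j=1}^k\big|\mathbb E[W_l(X)^jh_e]\big|\Big).
$$

By compactness of the sphere, it remains to show that almost surely no unit $e$ makes the bracket zero.

Such an $e$ would lie in the unit sphere of $\{\mathbb EH(X)\}^\perp$, whose covering numbers are $O(\varepsilon^{-(p-2)})$. The measures $\mu_e=\{e^\top H(x)\,P_X(dx)\}\otimes\delta_0(dy)$ depend linearly on $e$. They are visible under (A2) with $q=0$ and degrees $1,\dots,k$. The coordinates of $S(\mu_e,W_l)$ are $(-1)^j\mathbb E[W_l(X)^jh_e]$.

By Lemma 7 and the independence of the $W_l$, these $Lk$ numbers have a joint density bounded uniformly in $e$. They are also uniformly Lipschitz in $e$. The covering argument of Lemma 8 bounds the probability of a common zero by $C\varepsilon^{Lk-(p-2)}$. Since $Lk\ge p-1$, this probability is zero.

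**Part (c).** Let $\phi$ be the density of $Z$, and take $e$ as in part (a), where now $k=p-1$. Since $|\delta W|\le1$, the residual density at $\theta^*$ satisfies

$$
\mathbb E\phi\{r+\delta W(X)\}\ge c\,e^{-C|r|}\phi(r).
$$

Its derivative in direction $e$ is $-\mathbb E[\phi'\{r+\delta W(X)\}h_e]$. By Taylor's theorem and the choice of $e$, this has absolute value at most $C\delta^{p-1}e^{C|r|}\phi(r)$. Squaring, dividing by the density, and integrating shows that the Fisher information in direction $e$ is at most $C\delta^{2p-2}$. ∎
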